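# Exact Trial Lengths for Controlling Random Linear Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long each plant must be tested when a controller is learned for an unknown population of $d$-dimensional linear systems, and each sampled plant yields one noisy trajectory. Existing PAC-Bayes certificates for this problem run every plant for the whole horizon $T$. We show that exactly $\min\{T,d+1\}$ steps are needed to determine the expected quadratic cost. A trial of $d+1$ steps admits an unbiased polynomial estimator of the cost of every gain at every horizon, which gives a PAC-Bayes bound of order $n^{-1/2}$ from $n$ trials. With one step fewer, no number of plants and no adaptive choice of inputs suffices. Worst-case behaviour is determined sooner. In every dimension $d\ge2$, exactly three steps are needed to determine which controllers stabilize the whole population, and three steps also determine their worst-case $H_\infty$ norms.

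## 1. Introduction

Luo et al. (2026a) study controller learning for plants that come from a common manufacturing process. Each trial draws a new, unobserved pair $(A,B)$ and runs a candidate gain on it. A PAC-Bayes bound then certifies the expected cost on a future plant. Luo et al. (2026b) revise the bounds and extend them to time-varying systems, and Herceg (2026) gives related certificates for quadratic closed-loop costs. In these works the training trajectories are as long as the horizon being certified. A manufactured unit, however, is usually tested briefly and then operated for a long time.

Short trajectories have been studied for a single system (Tu et al., 2022) and for finite mixtures of systems (Chen and Poor, 2022; Bakshi et al., 2023). Continuous populations appear in the literature on random coefficients. For scalar autoregressions, Robinson (1978) and Pesaran and Yang (2023) recover moments of the coefficient from lags that grow with the order of the moment. Tang and Yu (2026) identify the coefficient distribution in a scalar dynamic panel of fixed length. Lee (2025) shows that point identification can fail when only the conditional mean of the noise is restricted.

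For static regressions, Beran and Hall (1992) obtain moments of the coefficients by polynomial regression, and Botosaru and Powell (2026) give exact support conditions for such moments in short panels. Vector outcomes bring a further obstruction: Masten (2018) shows that equations with common regressors do not identify the joint law of their coefficients.

This leaves two questions for a $d$-dimensional plant. The first is how many steps are needed. The second is whether trials of that length support a finite-sample certificate. Without noise, the Cayley–Hamilton theorem extends $\xi,M\xi,\dots,M^d\xi$ to all times. The extension is a rational function with singularities, so it cannot simply be applied to noisy states and averaged. To our knowledge, neither question has been answered.

### 1.1 Contributions

- We construct an unbiased polynomial estimator of the cost of every gain, at every horizon, from one trial of length $d+1$ (Theorem 1). The noise need not be Gaussian, and the length does not depend on the number of inputs. The main step is a version of the Cayley–Hamilton extension that involves no division.
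- We prove that $\min\{T,d+1\}$ is the exact length (Theorem 2). Trials of length $d$ cannot distinguish a population that is almost surely unstable from one that is stable with probability $1-\varepsilon$.
- We prove that three steps determine robust stability and the worst-case $H_\infty$ norm of every linear time-invariant controller, in any dimension. Two steps do not suffice when $d\ge2$ (Theorem 3).
- We derive a PAC-Bayes bound and a learning algorithm from trials of length $d+1$ (Theorem 4).

### 1.2 Notation

For a matrix $M$, $\|M\|$, $\|M\|_F$ and $r_M$ denote the spectral norm, Frobenius norm and spectral radius. We use multi-index notation, and $[\xi^\beta]F$ is the coefficient of $\xi^\beta$ in $F$. A *form* is a homogeneous polynomial. The sum of the absolute values of the coefficients of $F$ is $\|F\|_1$; this norm is submultiplicative. The letter $\kappa$ denotes constants that may change from line to line and never depend on a horizon or a degree.

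## 2. Problem Formulation

### 2.1 System model and quadratic cost

The system is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,\tag{1}$$
with $x(t)\in\mathbb R^d$ and $u(t)\in\mathbb R^{d_u}$. The pair $(A,B)$ has an unknown law $\mathcal D$, which we call the population. The noise is i.i.d. with law $\mathcal D_w$, mean zero and covariance $\Sigma$, and is independent of $(A,B)$.

Under $u=Kx$, put $M=A+BK$. With stage cost $x^\top Qx+u^\top Ru$ and terminal cost $x^\top Qx$, where $Q\succeq0$ and $R\succ0$, the expected cost of one plant over the horizon $T$ is
$$J_T(K;A,B)=\sum_{s=0}^{T-1}\operatorname{tr}\big((M^s)^\top Z_sM^s\Sigma\big),\qquad Z_s=Q+(T-1-s)(Q+K^\top RK).\tag{2}$$
The population cost is $C_T(K)=\mathbb E_{\mathcal D}J_T(K;A,B)$. A distribution $P$ on a controller space $\mathcal K$ has Gibbs expected cost $\bar C_T(P)=\mathbb E_{K\sim P}C_T(K)$.

### 2.2 Preliminaries

We use three classical results.

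**Schur polynomials** (Macdonald, 1995, Chapter I). In $d$ variables, with $\mu$ ranging over partitions with at most $d$ parts, Cauchy's identity states that $\prod_{i,j}(1-v_iz_j)^{-1}=\sum_\mu s_\mu(v)s_\mu(z)$. Every product of elementary symmetric polynomials is a nonnegative integer combination of the $s_\mu$, and $s_\mu(1,\dots,1)\ge1$.

**Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial of degree $m$ in a Gaussian vector has $L^4$ norm at most $3^{m/2}$ times its $L^2$ norm.

**Haar orthogonal matrices** (the diagonals of the kernels in Meckes, 2019, Section 3.2). Let $U$ be Haar distributed on $O(\tau)$. Call $\det U=(-1)^{\tau-1}$ the case $+$ and $\det U=(-1)^\tau$ the case $-$. Almost surely, the real eigenvalues are as follows.

| | $\tau$ odd | $\tau$ even |
|---|---|---|
| case $+$ | $1$ | $1,\,-1$ |
| case $-$ | $-1$ | none |

The other eigenvalues form $N_\pm$ conjugate pairs. Their angles $\theta\in(0,\pi)$ have mean density
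$$\frac1\pi\Big(N_\pm\mp\sum_{j\in\mathcal J}\cos j\theta\Big),\qquad \mathcal J=\{1\le j\le\tau-2:\ j\equiv\tau \bmod 2\}.\tag{3}$$
In particular, this density is at most $\tau/\pi$.

### 2.3 Control objectives

- **Objective 1 (trial length).** Find the shortest trials that determine the expected cost, and the shortest that determine robust stability. See Section 3.
- **Objective 2 (controller learning).** Learn and certify a distribution over gains from finitely many short trials. See Section 4.

## 3. Two Exact Trial Lengths for Controlling Unknown Systems

### 3.1 Data-generating process and required assumptions

A *trial of length $\tau$* draws a new plant, applies $u(0),\dots,u(\tau-1)$, and records these inputs and $x(1),\dots,x(\tau)$. In a *standard trial*, $u(0)=0$ and the other inputs are independent $\mathcal N(0,I)$ vectors. Then $x(1)=w(0)$, so the law of a standard trial reveals $\mathcal D_w$.

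**Assumptions 1.**

- $\mathcal D$ has compact support. The entries of $A$ and $B$ may be dependent.
- $\mathcal D_w$ has finite moments of all orders, and no nonzero polynomial vanishes on its support.

The second condition holds for sub-Gaussian noise that has a density, or that has independent coordinates each taking infinitely many values. It implies $\Sigma\succ0$.

**Definition 1.** Length $\tau$ *determines* a quantity if any two pairs $(\mathcal D,\mathcal D_w)$ that satisfy Assumptions 1 and give the same law to the standard trial of length $\tau$ also give the same value to the quantity.

**Definition 2.** For a given noise law, two populations are *indistinguishable at length $\tau$* if any finite number of trials of that length have the same joint law under both, for every randomized and adaptive rule for choosing inputs.

### 3.2 The expected cost: $d+1$ steps

**Theorem 1 (Unbiased estimation at every horizon).** *Let Assumptions 1 hold, and let $X$ be a standard trial of length $d+1$. For each $T$ there is a polynomial $Y_T(K,X)$ such that*
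$$\mathbb E[Y_T(K,X)\mid A,B]=J_T(K;A,B)\qquad\text{for all }A,B,K.\tag{4}$$
*Its coefficients depend only on the dimensions, $T$, $Q$, $R$ and the moments of $\mathcal D_w$ of order at most $4T$. In particular, length $d+1$ determines $C_T(K)$ for all $T$ and $K$.*

*If the noise is Gaussian and $\|A\|,\|B\|,\|K\|\le\rho$, then $\mathbb E[Y_T^2\mid A,B]\le\kappa^T$, where $\kappa$ depends only on $d,d_u,\rho,Q,R,\Sigma$.*

*Proof.* Steps 1 and 2 express each term of (2) through polynomials in $\xi,M\xi,\dots,M^d\xi$. Step 3 passes to open-loop inputs, Step 4 removes the noise, and Step 5 bounds the second moment.

*Step 1: a positive definite linear system.* For $c\in\mathbb R^d$, let
$$g_c(z)=1-\sum_{j=1}^dc_jz^j,\qquad \chi_c(z)=z^dg_c(1/z).$$
Let $c(M)$ be the vector for which $\chi_{c(M)}$ is the characteristic polynomial of $M$. Give the monomial $c^\nu$ the weight $\mathrm{wt}(\nu)=\sum_j j\nu_j$.

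Define $\ell_{i,a}(c)$ by $z^i\equiv\sum_{a=0}^{d-1}\ell_{i,a}(c)z^a \pmod{\chi_c}$. It is a polynomial whose monomials have weight $i-a$. We have $\ell_{i,a}=\mathbf 1\{i=a\}$ for $i<d$, and $\ell_{i,a}=\sum_jc_j\ell_{i-j,a}$ for $i\ge d$. Therefore
$$\sum_{i\ge0}\ell_{i,a}(c)z^i=\frac{h_a(z)}{g_c(z)},\qquad h_a(z)=z^a-\sum_{j=1}^{d-1-a}c_jz^{a+j}.\tag{5}$$

Let $S_\mu(c)$ be the Schur polynomial of the roots of $\chi_c$, written as a polynomial in $c$. It has weight $|\mu|$. Up to sign, the $c_j$ are the elementary symmetric polynomials of these roots. Section 2.2 thus gives, as formal series in $c$,
$$\frac1{\det g_c(M)}=\sum_\mu S_\mu(c)\,S_\mu(c(M)),\qquad c^\nu=\pm\sum_\mu k_{\mu\nu}S_\mu(c),\tag{6}$$
with $k_{\mu\nu}\ge0$. Setting all roots equal to one shows that $\sum_\mu k_{\mu\nu}\le\prod_j\binom dj^{\nu_j}\le d^{\mathrm{wt}(\nu)}$.

Fix $s\ge0$ and a symmetric matrix $Z$, and write $\langle p,q\rangle=\operatorname{tr}(p(M)^\top Zq(M)\Sigma)$. Let $\mathcal I$ be the finite set of triples $(\nu,a,b)$ with $0\le a,b<d$ and $\mathrm{wt}(\nu)+a+b=2s$. Define vectors in $\mathbb R^{\mathcal I}$ by
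$$\varphi_{\nu,a,b}=c(M)^\nu\langle z^a,z^b\rangle,\qquad
\psi_{\nu,a,b}=[c^\nu]\frac{\langle h_a/g_c,\ h_b/g_c\rangle}{\det g_c(M)},\qquad
\gamma^{\mu,i,j}_{\nu,a,b}=[c^\nu]\,S_\mu\ell_{i,a}\ell_{j,b}.$$
The vectors $\gamma^{\mu,i,j}$ do not depend on $M$. By comparison of weights, they vanish unless $|\mu|+i+j=2s$. In that case, the Cayley–Hamilton theorem gives
$$S_\mu(c(M))\,\langle z^i,z^j\rangle=\gamma^{\mu,i,j}\cdot\varphi .$$
Expanding $\psi$ by (5) and (6), we obtain
$$\psi=\sum_{|\mu|+i+j=2s}\gamma^{\mu,i,j}\,S_\mu(c(M))\langle z^i,z^j\rangle=G\varphi,\qquad
G=\sum_{|\mu|+i+j=2s}\gamma^{\mu,i,j}(\gamma^{\mu,i,j})^\top .$$
By (6), the unit vector with index $(\nu,a,b)$ equals $\pm\sum_\mu k_{\mu\nu}\gamma^{\mu,a,b}$. The vectors $\gamma$ therefore span $\mathbb R^{\mathcal I}$, and $G\succ0$. With $\eta=G^{-1}\gamma^{\emptyset,s,s}$,
$$\operatorname{tr}\big((M^s)^\top ZM^s\Sigma\big)=\gamma^{\emptyset,s,s}\cdot\varphi=\eta\cdot\psi .\tag{7}$$

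To bound $\eta$, let $v=\eta^\top G\eta=\sum(\gamma^{\mu,i,j}\cdot\eta)^2$. Also $v=\gamma^{\emptyset,s,s}\cdot\eta$, so $v\ge v^2$ and $v\le1$. Hence $|\gamma^{\mu,i,j}\cdot\eta|\le1$ for all indices. The formula for the unit vectors then gives $|\eta_{\nu,a,b}|\le d^{2s}$.

*Step 2: $\psi$ needs only $d$ powers of $M$.* For a polynomial $f$ on $\mathbb R^d$, the following identity holds as a formal series in the entries of a matrix $L$:
$$\frac{f((I-L)^{-1}\xi)}{\det(I-L)}=\sum_\beta\frac1{\beta!}\,\partial_\xi^\beta\big\{(L\xi)^\beta f(\xi)\big\}.\tag{8}$$
This is the linear case of Lagrange–Good inversion, a form of MacMahon's master theorem (Good, 1960). To verify it, take a smooth compactly supported $\vartheta$ and a small $L$. A change of variables shows that $\int\vartheta(\xi-L\xi)f(\xi)\,d\xi$ is the integral of $\vartheta$ against the left side of (8). Taking Taylor coefficients in $L$ and integrating by parts gives the right side.

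Apply (8) with $L=I-g_c(M)$ and $f(\xi)=(h_a(M)\xi)^\top Z\,h_b(M)\xi$. Then apply $\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$, which maps $\xi^\top N\xi$ to $\operatorname{tr}(N\Sigma)$. Since $L$ is linear in $c$, the result is
$$\psi_{\nu,a,b}=\sum_{|\beta|\le2s}\ \sum_{i,j}\frac{\Sigma_{ij}}{2\,\beta!}\ \partial_i\partial_j\partial^\beta\,[c^\nu]\big\{(L\xi)^\beta f(\xi)\big\}.$$
Put $y_{j+1}=M^j\xi$ for $0\le j\le d$. Then
$$L\xi=\sum_{j=1}^dc_jy_{j+1},\qquad h_a(M)\xi=y_{a+1}-\sum_{j=1}^{d-1-a}c_jy_{a+j+1}.$$
So the expression being differentiated is a form of degree $|\beta|+2$ in $y_1,\dots,y_{d+1}$, with no other dependence on $M$. Each derivative of order $|\beta|+2$ is a multiple of one of its coefficients in $\xi$. Inserting this in (7) and reindexing gives
$$\operatorname{tr}\big((M^s)^\top ZM^s\Sigma\big)=\sum_{|\beta|\le2s+2}[\xi^\beta]\,F_{s,\beta}(\xi,M\xi,\dots,M^d\xi).\tag{9}$$
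Here $F_{s,\beta}$ is a form of degree $|\beta|$ whose coefficients are bilinear in $(Z,\Sigma)$ and do not depend on $M$.

Before reindexing, there are at most $(2s+1)^d$ multi-indices $\beta$, and each ratio of factorials is at most $(2s+2)^2$. As polynomials in $(c,y)$, we have $\|(L\xi)^\beta\|_1=d^{|\beta|}$ and $\|f\|_1\le d^4\|Z\|$. With the bound on $\eta$, this gives
$$\sum_\beta\|F_{s,\beta}\|_1\le\kappa^{s+1}\|Z\|\,\|\Sigma\|.\tag{10}$$

*Step 3: open-loop inputs.* From now on, let
$$y_1=\xi,\qquad y_{t+1}=Ay_t+Bu_t,$$
where $\xi$ and $u=(u_1,\dots,u_d)$ are indeterminates. Substituting $u_t=Ky_t$ in the order $t=d,\dots,1$ turns $y_{t+1}$ into $M^t\xi$.

The vectors $y_1,\dots,y_t$ do not involve $u_t$. Hence the substitution for $u_t$ maps a polynomial $\Phi$ to $\sum_{\alpha_t}[u_t^{\alpha_t}]\{(Ky_t)^{\alpha_t}\Phi\}$, and the factors introduced afterwards commute with this extraction. Write $(Ky)^\alpha=\prod_t(Ky_t)^{\alpha_t}$. For every polynomial $F$ we get the finite sum
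$$F(\xi,M\xi,\dots,M^d\xi)=\sum_\alpha[u^\alpha]\big\{F(y)(Ky)^\alpha\big\}.\tag{11}$$
Insert (11) in (9), holding $Z$ fixed. The terms with index $\alpha$ are homogeneous of degree $|\alpha|$ in $K$, while the left side of (9) has degree at most $2s$ in $K$. The terms with $|\alpha|>2s$ therefore sum to zero and can be dropped.

*Step 4: removing the noise.* This step adapts the moment regression of Beran and Hall (1992). By Assumptions 1, all moment matrices of $\mathcal D_w$ are nonsingular. So there is a unique polynomial $q_\beta$ of degree at most $|\beta|$ with
$$\mathbb E[q_\beta(w)w^{\beta'}]=\mathbf 1\{\beta'=\beta\}\qquad\text{for }|\beta'|\le|\beta|.$$
Define $p_\alpha$ in the same way for the Gaussian input vector $u$. For a standard trial of any length $\tau$, and any form $H$ of degree $|\alpha|+|\beta|$, we claim that
$$\mathbb E\big[q_\beta(x(1))\,p_\alpha(u)\,H(x(1),\dots,x(\tau))\mid A,B\big]=[\xi^\beta u^\alpha]\,H(y_1,\dots,y_\tau).\tag{12}$$

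Indeed, with $\xi=x(1)$, the difference $x(t)-y_t$ is a linear function of $w(1),\dots,w(t-1)$, and these are independent of $(\xi,u)$. Averaging $H(x)$ over them gives $H(y)$ plus a polynomial of lower degree in $(\xi,u)$. Now take a monomial $\xi^{\beta'}u^{\alpha'}$ of degree at most $|\alpha|+|\beta|$. Its expectation against $q_\beta p_\alpha$ factorizes, and vanishes if $|\beta'|<|\beta|$ or $|\alpha'|<|\alpha|$. Otherwise both degrees match, and the expectation is $\mathbf 1\{\beta'=\beta,\ \alpha'=\alpha\}$. This proves (12).

Build $F_{s,\beta}$ with $Z=Z_s$, write $x=(x(1),\dots,x(d+1))$, and set
$$Y_T=\sum_{s=0}^{T-1}Y_{T,s},\qquad
Y_{T,s}=\sum_{|\beta|\le2s+2}\ \sum_{|\alpha|\le2s}q_\beta(x(1))\,p_\alpha(u)\,F_{s,\beta}(x)\,(Kx)^\alpha.\tag{13}$$
Equations (2), (9), (11) and (12) give (4).

*Step 5: the Gaussian second moment.* Let $\mathsf n$ be the density of $\zeta=(x(1),u)\sim\mathcal N(0,\Gamma)$, where $\Gamma=\operatorname{diag}(\Sigma,I)$. Put $m=|\alpha|+|\beta|\le4s+2$. Integration by parts and uniqueness show that $q_\beta p_\alpha$ is the coefficient of $a^{(\beta,\alpha)}$ in $\mathsf n(\zeta-a)/\mathsf n(\zeta)$. Moreover,
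$$\mathbb E\,\frac{\mathsf n(\zeta-a)\,\mathsf n(\zeta-b)}{\mathsf n(\zeta)^2}=\exp(a^\top\Gamma^{-1}b).$$
Thus $\mathbb E(q_\beta p_\alpha)^2$ is a coefficient of $(a^\top\Gamma^{-1}b)^m/m!$, and is at most $\kappa^m/m!$. By hypercontractivity, $\|q_\beta p_\alpha\|_{L^4}\le\kappa^m/\sqrt{m!}$.

Given $(A,B)$, the coordinates of $x$ are centred Gaussians with variance at most $\kappa$. By Hölder's inequality, a monomial of degree $m$ in them has $L^4$ norm at most $(4\kappa m)^{m/2}$, which is at most $\kappa^m\sqrt{m!}$ after enlarging $\kappa$. The factorials cancel in the Cauchy–Schwarz inequality.

Finally, $\|(Ky)^\alpha\|_1\le(d\rho)^{|\alpha|}$, and there are at most $(2s+1)^{dd_u}$ indices $\alpha$. With (10), this gives, conditionally on $(A,B)$,
$$\|Y_{T,s}\|_{L^2}\le\kappa^{s+1}\|Z_s\|.\tag{14}$$
Since $\|Z_s\|\le\kappa T$, summing over $s<T$ completes the proof. $\square$

The estimator does not identify the sampled plant: the trial applies $[A\ B]$, which has $d+d_u$ columns, to only $d$ nonzero vectors. If just one gain is of interest, no exploration is needed. One runs that gain in closed loop, as in Luo et al. (2026a), and keeps the terms of (13) with $\alpha=0$.

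When $T\le d$, Steps 3 and 4 apply directly to the forms $y_{s+1}^\top Z_sy_{s+1}$ with $s<T$, so length $T$ determines $C_T$. Thus $\min\{T,d+1\}$ steps always suffice. The next theorem shows that they are necessary.

**Theorem 2 (Shorter trials fail).** *Let $Q\succ0$ and $1\le\tau\le d$. Fix any matrix $B$ and any noise law satisfying Assumptions 1.*

*(a) There are compactly supported populations $\mathcal D^\pm$ with this $B$ that are indistinguishable at length $\tau$, and whose costs at $K=0$ satisfy, for every $T>\tau$,*
$$C_T^+(0)>C_T^-(0)\qquad\text{and}\qquad \frac{C_T^+(0)}{C_T^-(0)}\ge\frac{\sqrt T}{8\tau}.$$

*(b) For each $\varepsilon\in(0,1)$ there are two compactly supported populations with this $B$, indistinguishable at length $\tau$, such that $r_A>1$ almost surely in one and $\mathbb P(r_A<1)\ge1-\varepsilon$ in the other.*

*Proof.* Let $U$ be Haar distributed on $O(\tau)$. We first show that $\tau-1$ adaptively chosen products $Uv$ carry no information about $\det U$. Invariance arguments of this type are standard for matrix-vector queries; see Sun et al. (2019).

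Condition on all randomness other than $U$. Let $O_k$ be the subgroup of $O(\tau)$ that fixes the first $k$ query vectors. We claim that, given the first $k$ answers, the law of $U$ is invariant under right multiplication by $O_k$. This holds for $k=0$. The next query $v$ is a function of the earlier answers, and $Uv$ is unchanged by right multiplication by $O_{k+1}\subseteq O_k$. Conditioning on $Uv$ therefore preserves invariance under $O_{k+1}$, which proves the claim. The group $O_{\tau-1}$ contains a reflection, so $\det U$ is uniform on $\{\pm1\}$ given the answers.

Since $x(0)=0$, a trial of length $\tau$ uses $A$ only through $Ax(1),\dots,Ax(\tau-1)$. Suppose that each product with $A$ can be computed from one product with $U$. Then the trial has the same law in the cases $+$ and $-$. For several trials, switch the plants from one case to the other one at a time, treating the remaining plants as auxiliary randomness. The two populations are thus indistinguishable at length $\tau$.

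(a) Change coordinates so that $Q=I$. Let $\mathcal D^\pm$ be the laws of $A=\operatorname{diag}((I+U)/2,\,0)$ in the two cases, and let $m_s^\pm=\mathbb E^\pm\|((I+U)/2)^s\|_F^2$. Both laws of $U$ are invariant under orthogonal conjugation. Hence (2) becomes
$$C_T^\pm(0)=\frac{\sigma_1}{\tau}\sum_{s=0}^{T-1}(T-s)\,m_s^\pm+T\sigma_2,\tag{15}$$
where $\sigma_1>0$ and $\sigma_2\ge0$ are the traces of the two diagonal blocks of $\Sigma$. Since $U$ is orthogonal,
$$m_s^\pm=\mathbb E^\pm\operatorname{tr}\Big(\frac{2I+U+U^\top}4\Big)^s=4^{-s}\sum_{|j|\le s}\binom{2s}{s+j}\mathbb E^\pm\operatorname{tr}U^{|j|}.$$
By (3) and the table above it, for $j\ge1$,
$$\mathbb E^+\operatorname{tr}U^j-\mathbb E^-\operatorname{tr}U^j=1+(-1)^{\tau+j}-2\cdot\mathbf 1\{j\in\mathcal J\}=2\cdot\mathbf 1\{j\ge\tau,\ j\equiv\tau\bmod2\}.$$
So $m_s^+=m_s^-$ for $s<\tau$, and $m_s^+>m_s^-$ for $s\ge\tau$. This gives the strict inequality.

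In the case $+$, the eigenvalue $1$ gives $m_s^+\ge1$. In the case $-$, we have $m_0^-=\tau$, and for $s\ge1$,
$$m_s^-\le\frac{2\tau}\pi\int_0^\pi\cos^{2s}(\theta/2)\,d\theta=2\tau\,4^{-s}\binom{2s}s\le\frac{2\tau}{\sqrt{s+1}}.$$
Consequently,
$$\sum_{s<T}(T-s)m_s^+\ge\frac{T^2}2,\qquad \sum_{s<T}(T-s)m_s^-\le4\tau T^{3/2}.\tag{16}$$
For $\tau=d$ we have $\sigma_2=0$, and (16) gives the stated ratio.

For $\tau<d$, we choose orthogonal coordinates in which $\Sigma$ is diagonal with decreasing entries, and fill the diagonal of $A$ with $\lfloor d/\tau\rfloor$ independent blocks $(I+U)/2$ of the same case, followed by zeros. Switching one block at a time shows that the populations remain indistinguishable. Formula (15) still holds, with $\sigma_1$ the trace over the filled blocks, and so does the strict inequality. Fewer than $\tau$ coordinates are left over, so $\sigma_2\le\sigma_1$. The term $T\sigma_2$ is then absorbed by raising $m_0^-$ from $\tau$ to $2\tau$, which the second bound in (16) already allows. The ratio follows.

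(b) Take the construction with one block and multiply $A$ by $1/\cos(\theta_0/2)$, where $\theta_0=\pi\varepsilon/\tau$. In the case $+$, $r_A>1$ almost surely. In the case $-$, $r_A<1$ unless some angle lies in $(0,\theta_0]$, which has probability at most $\tau\theta_0/\pi=\varepsilon$. $\square$

The obstruction in (a) is not caused by the singular support. Adding a small independent random matrix with a density preserves indistinguishability and, for fixed $T$, the strict inequality.

Part (b) is also sharp. By (11) and (12), length $d+1$ determines all moments of the bounded vector $(M\xi,\dots,M^d\xi)$, and hence its law, for every $\xi$. For an independent Gaussian $\xi$, the first linear dependence among $\xi,M\xi,\dots,M^d\xi$ is almost surely the minimal polynomial of $M$. So length $d+1$ determines the law of $r_M$, and with it the fraction of plants that $K$ stabilizes.

### 3.3 Robust stability: three steps

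Whether a controller stabilizes *all* plants is determined much sooner than the fraction that it stabilizes. Consider a linear time-invariant controller of any order, with sensor and actuator disturbances $v=(v_1,v_2)$:
$$x_c(t+1)=A_cx_c(t)+B_c\big(x(t)+v_1(t)\big),\qquad u(t)=C_cx_c(t)+K\big(x(t)+v_1(t)\big)+v_2(t).\tag{17}$$
It is *robustly stabilizing* if the closed loop has spectral radius less than one for every $(A,B)\in\operatorname{supp}\mathcal D$.

**Theorem 3 (Three steps in every dimension).** *Under Assumptions 1, length three determines the following for every controller (17):*

*(a) the union of the closed-loop spectra over $\operatorname{supp}\mathcal D$, and hence whether the controller is robustly stabilizing;*

*(b) if it is, the supremum over $\operatorname{supp}\mathcal D$ of the $H_\infty$ norm from $v$ to $(x,u)$.*

*If $d\ge2$, there are two populations, indistinguishable at length two, such that $A^2=0$ almost surely in one and $\mathbb P(r_A>1)=2/3$ in the other.*

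*Proof.* Consider triples $(z,x,u)\in\mathbb C\times\mathbb C^d\times\mathbb C^{d_u}$, with $x$ and $u$ required to be real when $z$ is real. Let $\mathcal M$ be the set of such triples for which
$$zx=Ax+Bu\quad\text{for some }(A,B)\in\operatorname{supp}\mathcal D.$$
We show that length three determines $\mathcal M$.

The law of the trial gives $\mathcal D_w$, and hence the polynomials $q_\beta$. By (12) with $\tau=3$, it gives every coefficient of $\mathbb E_{\mathcal D}H(y_1,y_2,y_3)$, for every form $H$. For fixed real $(\xi,u_1,u_2)$, the vector $(y_2,y_3)$ is bounded, so these moments determine its law. They therefore determine its support, which is the image of the compact set $\operatorname{supp}\mathcal D$.

Given a triple, take $\xi=\operatorname{Re}x$, $u_1=\operatorname{Re}u$ and $u_2=\operatorname{Re}(zu)$. For a plant $(A,B)$, put $e=Ax+Bu-zx$. Since $A$ and $B$ are real,
$$(y_2,y_3)=\big(\operatorname{Re}(zx),\operatorname{Re}(z^2x)\big)\iff\operatorname{Re}e=0\ \text{ and }\ \operatorname{Re}(ze)=0.$$
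If $z$ is not real, the right side is equivalent to $e=0$. The same holds if $z$ is real, because $e$ is then real. So the triple lies in $\mathcal M$ exactly when $(\operatorname{Re}(zx),\operatorname{Re}(z^2x))$ lies in the support of $(y_2,y_3)$.

For (a), a number $z$ is a closed-loop eigenvalue of some plant exactly when there is $(x,x_c)\ne0$, real if $z$ is real, with
$$zx_c=A_cx_c+B_cx,\qquad (z,\,x,\,C_cx_c+Kx)\in\mathcal M.$$

For (b), let $|z|=1$. For each plant, stability implies that the frequency response to $v$ is the unique solution of $zx=Ax+Bu$ together with
$$zx_c=A_cx_c+B_c(x+v_1),\qquad u=C_cx_c+K(x+v_1)+v_2.$$
By continuity in $z$, the points $z=\pm1$ may be omitted. The worst-case norm is therefore the supremum of $\|(x,u)\|/\|v\|$ over the solutions of these two equations with $v\ne0$, $|z|=1$, $z\ne\pm1$ and $(z,x,u)\in\mathcal M$.

For the last claim, let $\Omega$ be the rotation of the plane by $\pi/2$, let $U$ be Haar distributed on $O(2)$, and put $A=\operatorname{diag}(\Omega+U,\,0)$, with $B$ fixed. By the proof of Theorem 2, the two signs of $\det U$ are indistinguishable at length two. If $U$ is a reflection, then $U^2=I=-\Omega^2$ and $U\Omega=-\Omega U$, so $A^2=0$. If $U$ is a rotation by a uniform angle $\theta$, then $r_A=|\mathrm i+e^{\mathrm i\theta}|$, which exceeds one with probability $2/3$. $\square$

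Theorem 3 concerns the law of the data. It cannot give a finite-sample test without further assumptions, since unstable plants may be arbitrarily rare.

## 4. Learning Controllers from Short Trials

Let $X^{(1)},\dots,X^{(n)}$ be independent standard trials of length $d+1$. Suppose for now that $\mathcal D_w$ is known. Let $\mathcal K$ be a bounded controller space, finite or infinite, and choose
$$V\ge\sup_{K\in\mathcal K}\mathbb E\,Y_T(K,X)^2.$$
Such a $V$ can be computed from bounds on the entries of $A$ and $B$, because $\mathbb E[Y_T^2\mid A,B]$ is a known polynomial.

The estimator can be negative and has heavy tails, so we use the influence function of Catoni (2012):
$$\omega(t)=\operatorname{sign}(t)\ln\big(1+|t|+t^2/2\big),\qquad \hat C(K)=\frac1\lambda\sum_{i=1}^n\omega\Big(\frac\lambda nY_T(K,X^{(i)})\Big).$$

**Theorem 4 (PAC-Bayes bound from trials of length $d+1$).** *Let Assumptions 1 hold. Fix a data-independent prior $P_0$ on $\mathcal K$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every distribution $P$ on $\mathcal K$ satisfies*
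$$\big|\bar C_T(P)-\mathbb E_{K\sim P}\hat C(K)\big|\le\frac{\lambda V}{2n}+\frac{KL(P\|P_0)+\ln(2/\delta)}\lambda.\tag{18}$$
*On the same event, the posterior $dP^\star\propto e^{-\lambda\hat C}\,dP_0$ satisfies*
$$\bar C_T(P^\star)\le\inf_P\Big\{\bar C_T(P)+\frac{\lambda V}n+\frac{2KL(P\|P_0)+2\ln(2/\delta)}\lambda\Big\}.$$

*Proof.* Given Theorem 1, the argument is standard. Since $(1+t+t^2/2)(1-t+t^2/2)\ge1$, we have $e^{\pm\omega(t)}\le1\pm t+t^2/2$. Independence and (4) give
$$\mathbb E\,e^{\pm\lambda(\hat C(K)-C_T(K))}\le e^{\lambda^2V/(2n)}.$$
Integrate over $K\sim P_0$, and apply Markov's inequality at level $\delta/2$ for each sign. The change-of-measure inequality $\mathbb E_Pf\le KL(P\|P_0)+\ln\mathbb E_{P_0}e^f$ then gives (18). The last claim follows by using (18) twice, because $P^\star$ minimizes $\mathbb E_P\hat C+KL(P\|P_0)/\lambda$. $\square$

**Algorithm 1 (Controller learning from short trials).**

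1. Run $n$ standard trials of length $d+1$.
2. For each $s<T$, solve the linear system of Step 1 and form $Y_T$ by (13).
3. Compute $\hat C$ and $P^\star$.
4. Output $K\sim P^\star$, with the upper bound on $\bar C_T(P^\star)$ given by (18).

Fix a budget $KL(P\|P_0)\le\Delta$. For the best $\lambda$, the right side of (18) is at most $\sqrt{2V(\Delta+\ln(2/\delta))/n}$. With Gaussian noise we may take $V=\kappa^T$. Some exponential dependence on $T$ is unavoidable, even with trials of full length. A scalar plant $A=2$ that occurs with probability $1/(2n)$ is missed at least half of the time, yet contributes order $4^T/n$ to $C_T(0)$.

**Uniformly stable populations.** Suppose that the noise is Gaussian and that $\|(A+BK)^s\|\le\kappa_0\varrho^s$ for all plants and all $K\in\mathcal K$, with known $\kappa_0$ and $\varrho<1$. Keep only the terms of (13) with $s<s_0$, where $s_0=O(\ln(1/\varepsilon))$. By (2), the bias is at most $\varepsilon T$. By (14), the second moment is at most $T^2\kappa^{s_0}$. The proof of Theorem 4 then certifies the cost per step, $\bar C_T(P)/T$, to within $2\varepsilon$ from
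$$n=\varepsilon^{-O(1)}\big(\Delta+\ln(2/\delta)\big)$$
trials, for $\varepsilon\le1/2$. Neither the number nor the length of the trials depends on $T$. The exponent depends on $\kappa_0$, $\varrho$ and the parameters in Theorem 1.

**Unknown noise law.** The states $x^{(i)}(1)$ are a sample from $\mathcal D_w$. Almost surely, for large $n$, no nonzero polynomial of degree at most $2T$ vanishes on all of them. When this holds, build the $q_\beta$ from their empirical law, and replace $\Sigma$ in (9) by a matrix $\bar\Sigma$ computed from them.

Conditionally on these first states, the trials are independent. Step 4 applies with $x(1)$ drawn from the empirical law. The average of the conditional means of $Y_T$ is therefore exactly the population cost with $\bar\Sigma$ in place of $\Sigma$, which is at least $C_T(K)$ when $\bar\Sigma\succeq\Sigma$. The proof of Theorem 4 applies conditionally, with $V$ any function of the first states that bounds the average conditional second moment. A known sub-Gaussian constant supplies such a bound. The resulting upper bound on $\bar C_T(P)$ fails with probability at most $\delta+\mathbb P(\bar\Sigma\not\succeq\Sigma)$.

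## 5. Examples

Both examples are exact calculations.

**Example 1** (Three steps in place of four). Run a fixed gain with $\mathcal N(0,I)$ noise, and write $x_t=x(t)$. The usual unbiased estimator of $\operatorname{tr}M^3$ is $x_1\cdot x_4$. Consider instead
$$Y=\big[(x_1\cdot x_2)(x_1\cdot x_3)-x_2\cdot x_3\big]-\tfrac16\big[(x_1\cdot x_2)^3-3(x_1\cdot x_2)\|x_2\|^2\big].$$
Let $t_j=\operatorname{tr}M^j$. By Gaussian integration by parts in $x_1$, the two brackets have means $t_1t_2+t_3$ and $t_1^3+3t_1t_2+2t_3$. Newton's identities give
$$\mathbb E[Y\mid M]=\operatorname{tr}M^3-e_3(M),$$
where $e_3$ is the third elementary symmetric function of the eigenvalues. For $d\le2$ the estimator is unbiased. For $d=3$ its bias is $-\det M$, and the proof of Theorem 2 shows that three steps cannot recover the mean determinant.

**Example 2** (Choosing between two gains). Let $d$ be odd, $B=Q=R=I$ and $\mathcal K=\{I/2,-I/2\}$. Let $A=U/2$, where $U$ is Haar distributed on one of the two components of $O(d)$. The closed loops are $(I+U)/2$ and $-(I-U)/2$, and $U\mapsto-U$ exchanges the components. For both gains, $Z_s$ is the same multiple of the identity, between $T-s$ and $\frac54(T-s)$.

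By (16), in each population one gain costs at least $\sqrt T/(10d)$ times as much as the other, and the two populations rank the gains in opposite orders when $T>d$. With trials of length $d$, every learning algorithm therefore selects the worse gain with probability at least $1/2$ in one of the populations, whatever the number of trials. With length $d+1$, a uniform prior and $\lambda=\sqrt n$, Algorithm 1 selects the better gain with probability tending to one.

## 6. Conclusion and Future Work

For a population of $d$-dimensional linear plants, the expected quadratic cost requires trials of exactly $\min\{T,d+1\}$ steps, and that length already supports unbiased estimation and PAC-Bayes learning. Robust stability requires exactly three steps whenever $d\ge2$.

The constant in our variance bound grows quickly with $d$, and we do not claim that the estimator is practical in high dimension. The best trade-off between the number and the length of trials remains open. So does the exact length for finitely supported noise, which Assumptions 1 exclude.

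## References

Bakshi, A., Liu, A., Moitra, A., and Yau, M. (2023). Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. arXiv:2307.06538.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics*, 20.

Botosaru, I. and Powell, J.L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48.

Chen, Y. and Poor, H.V. (2022). Learning mixtures of linear dynamical systems. arXiv:2201.11211.

Good, I.J. (1960). Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proceedings of the Cambridge Philosophical Society*, 56.

Herceg, D. (2026). PAC-Bayesian certificates for quadratic closed-loop control. arXiv:2606.28281.

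Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lee, W. (2025). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Luo, Y., Pu, Y., Manton, J.H., and Zhu, J. (2026a). A PAC-Bayes approach for controlling unknown linear discrete-time systems. arXiv:2605.10493.

Luo, Y., Pu, Y., Manton, J.H., and Zhu, J. (2026b). Learning controllers for unknown linear systems: a PAC-Bayes framework. arXiv:2612.18214.

Macdonald, I.G. (1995). *Symmetric Functions and Hall Polynomials*, 2nd edition. Oxford University Press.

Masten, M.A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies*, 85.

Meckes, E.S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Pesaran, M.H. and Yang, L. (2023). Heterogeneous autoregressions in short T panel data models. arXiv:2306.05299.

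Robinson, P.M. (1978). Statistical inference for a random coefficient autoregressive model. *Scandinavian Journal of Statistics*, 5.

Sun, X., Woodruff, D.P., Yang, G., and Zhang, J. (2019). Querying a matrix through matrix-vector products. arXiv:1906.05736.

Tang, X. and Yu, P. (2026). Estimation of random-coefficient dynamic panel data models with a fixed T. arXiv:2608.23988.

Tu, S., Frostig, R., and Soltanolkotabi, M. (2022). Learning from many trajectories. arXiv:2203.17193.
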